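\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\rS}{\rho^{\mathrm{S}}}
\newcommand{\rT}{\rho^{\mathrm{T}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
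\newcommand{\ip}[1]{\langle #1\rangle}

\title{When Is Importance Weighting Efficient?\\
Exact Minimax Constants for Spectral Algorithms under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weights are commonly seen as a source of extra variance, to be accepted only when the model is misspecified. We ask whether this variance is really wasted: can an importance-weighted spectral algorithm attain the minimax risk with its exact constant? We consider Mercer kernels with polynomial eigenvalue decay, well-specified and misspecified source conditions, interpolation norms, and density ratios that may be unbounded. We determine the best worst-case risk of these algorithms up to a factor $1+o(1)$. We then prove that it is asymptotic to the minimax risk over all estimators if and only if the density ratio asymptotically commutes with the kernel integral operator. This criterion holds whenever the kernel obeys a Weyl law, as Mat\'ern kernels do. In that case the minimax constant has a closed form, with an effective sample size that can exceed $n$. Moreover, any weight that is comparable but not proportional to the density ratio loses an explicit constant factor, so omitting the weights is inefficient even in well-specified problems. On the other hand, two kernels that generate the same function space can fall on opposite sides of the criterion.
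\end{abstract}

\section{Introduction}

A regression model is often trained on one population and used on another. Under \emph{covariate shift} the two populations share a regression function but have different input distributions. The classical correction is to weight each observation by the ratio of the target density to the source density \cite{Shi00}.

The accepted view of this correction comes from parametric statistics. There the weights remove the bias of a misspecified model, while in a well-specified model they only add variance \cite{Shi00}. The theory of kernel methods appears to agree: in well-specified problems with a bounded density ratio, unweighted estimators already have optimal rates \cite{MPW23,FGS25}. Liu and Guo \cite{LG25} derived rates for weighted spectral algorithms that extend to misspecified problems. However, weights that are bounded above and below change the variance only by a constant factor, so rates cannot show whether weighting wastes information. We study this question at the level of the constant.

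Let $\cX$ be a compact metric space. Let $\rS$ and $\rT$ be equivalent probability measures on $\cX$ with full support, and put $w=\mathrm{d}\rT/\mathrm{d}\rS$. We observe
\[
 y_i=f(x_i)+\sigma\varepsilon_i,\qquad x_i\sim\rS,\quad \varepsilon_i\sim N(0,1),\qquad i=1,\dots,n,
\]
where $\sigma>0$ and all $x_i$ and $\varepsilon_i$ are independent. We write $\ip{\cdot,\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\rT)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\cH$. Its integral operator $Lf=\int K(\cdot,x)f(x)\dd\rT(x)$ has positive eigenvalues $t_1\ge t_2\ge\cdots$ with orthonormal eigenfunctions $e_j$. As in \cite{LG25}, regularity is expressed by a source condition and the error is measured in an interpolation norm:
\[
 \cF=\{L^ru:\|u\|\le R\},\qquad \|f\|_\gamma^2=\sum_j t_j^{-\gamma}\ip{f,e_j}^2 .
\]
Here $r,R>0$, $0\le\gamma\le1$ and $\gamma<2r$. The problem is misspecified when $r<1/2$. The worst-case risk of an estimator and the minimax risk are
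\[
 \cR_n(\hf)=\sup_{f\in\cF}\E_f\|\hf-f\|_\gamma^2,\qquad \cR_n^*=\inf_{\hf}\cR_n(\hf).
\]
The infimum runs over all estimators, including nonlinear ones that know $\rS$ and $\rT$. A sequence of estimators is \emph{efficient} if $\cR_n(\hf)/\cR_n^*\to1$.

\begin{definition}[Weighted spectral algorithms]\label{def:alg}
For a weight $v\colon\cX\to(0,\infty)$ and a bounded Borel filter $g\colon[0,\infty)\to\mathbb R$, set
\[
 \hf_{v,g}=g(\widehat C_v)\,\frac1n\sum_{i=1}^n v(x_i)y_iK(\cdot,x_i),\qquad
 \widehat C_vf=\frac1n\sum_{i=1}^n v(x_i)f(x_i)K(\cdot,x_i),
\]
where $\widehat C_v$ acts on $\cH$. Importance weighting is the choice $v=w$. A sequence of filters $(g_n)$ is \emph{stable} if
\[
 \sup_n\,\sup_{t\ge0}\,\big(t+n^{-1/(2r+1/\beta)}\big)\,|g_n(t)|<\infty,
\]
where $\beta$ is the eigenvalue decay exponent of Assumption~\ref{asp:eig}.
\end{definition}

Ridge regression, gradient flow and spectral cutoff are stable when their regularization parameter is at least a constant times $n^{-1/(2r+1/\beta)}$. The same is true of every filter family of \cite{LG25}, extended by zero, and all the parameter choices made there are of this size.

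We make three contributions.
\begin{enumerate}
\item We find the smallest worst-case risk of stable importance-weighted algorithms, with its exact constant, and a filter that attains it (Theorem~\ref{thm:value}).
\item We give a necessary and sufficient condition for importance weighting to be efficient (Theorem~\ref{thm:iff}). The condition involves neither $r$ nor $\gamma$, so misspecification does not decide the matter.
\item For kernels with a Weyl law we compute the minimax constant (Theorem~\ref{thm:weyl}). We also show that, among comparable weights, only multiples of the density ratio can attain it (Theorem~\ref{thm:unique}).
\end{enumerate}
Section~\ref{sec:main} contains the assumptions and results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in Section~\ref{sec:proof} and use six lemmas proved in the Appendix.

\section{Main Results}\label{sec:main}

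The first assumption follows from the moment condition of \cite{Gog23,LG25}, whatever the value of its parameter $p$.

\begin{assumption}[Moments of the density ratio]\label{asp:mom}
$\int w^k\dd\rT<\infty$ for every $k\ge1$.
\end{assumption}

\begin{assumption}[Eigenvalue decay]\label{asp:eig}
$t_j\asymp j^{-\beta}$ for some $\beta>1$.
\end{assumption}

Put $H_\lambda=L(L+\lambda)^{-1}$. By Assumption~\ref{asp:eig}, the effective dimension $\cN(\lambda)=\Tr H_\lambda$ has order $\lambda^{-1/\beta}$ for $\lambda\le1$. The embedding index $\alpha_0$ is the infimum of those $\alpha\in(0,1]$ for which $\sum_jt_j^\alpha e_j^2$ is essentially bounded \cite{FS20,ZLL24}. The value $\alpha=1$ always qualifies, and $\alpha_0\ge1/\beta$.

\begin{assumption}[Embedding index]\label{asp:emb}
$2r>\alpha_0-1/\beta$.
\end{assumption}

This is the range in which spectral algorithms are known to be rate optimal without shift \cite{ZLL24}. The next assumption prevents the eigenfunctions from concentrating where $w$ is extreme. For a function $u\ge0$ define
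\[
 \sS(u)=\sup_{k\ge1}\frac1k\sum_{j\le k}\int u\,e_j^2\dd\rT .
\]

\begin{assumption}[Uniform integrability]\label{asp:ui}
$\sS\big((w^2+w^{-1})\mathbf 1_{\{w\notin[1/D,D]\}}\big)\to0$ as $D\to\infty$.
\end{assumption}

It holds for every kernel if $w$ and $1/w$ are bounded. If $\sum_{j\le k}e_j^2\le Ck$ for all $k$, it holds for every $w$ that satisfies Assumption~\ref{asp:mom}, because $\int w^{-1}\dd\rT=1$.

The optimal filter is built from Pinsker's shrinkage factors \cite{Pin80}. Put
\[
 a=r-\frac\gamma2,\qquad b=\gamma+\frac1\beta,\qquad \phi(t)=(1-t^{-a})_+,\qquad \omega_j=\int w\,e_j^2\dd\rT,
\]
with $\phi(0)=0$. Define $\lambda_n$ as the unique solution of the first equation below, and $\cP_n$ by the second:
\begin{equation}\label{eq:pinsker}
 \frac{\sigma^2}{n}\sum_j t_j^{-2r}\omega_j\big((t_j/\lambda_n)^a-1\big)_+=R^2,\qquad
 \cP_n=\frac{\sigma^2}{n}\sum_j t_j^{-\gamma}\omega_j\,\phi(t_j/\lambda_n).
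\end{equation}
Let $\hf^{\,*}$ be the importance-weighted algorithm with the stable filter $g_n(t)=\phi(t/\lambda_n)/t$. Apart from the scalar $\lambda_n$, it uses the two distributions only through the numbers $w(x_i)$.

\begin{theorem}\label{thm:value}
Under Assumptions~\ref{asp:mom}--\ref{asp:ui},
\[
 \cR_n(\hf^{\,*})\sim\cP_n\asymp n^{-\frac{2r-\gamma}{2r+1/\beta}} .
\]
Every stable sequence of filters satisfies $\cR_n(\hf_{w,g_n})\ge(1-o(1))\cP_n$.
\end{theorem}

Our central result says when no estimator at all can improve on $\cP_n$. Let $M_u$ denote multiplication by $u$, and let $H_\lambda(x,x')=\sum_j\frac{t_j}{t_j+\lambda}e_j(x)e_j(x')$ be the integral kernel of $H_\lambda$. Define
\[
 \Gamma(\lambda)=\frac{\|[M_w,H_\lambda]\|_{\HS}^2}{\cN(\lambda)}
 =\frac1{\cN(\lambda)}\iint\big(w(x)-w(x')\big)^2H_\lambda(x,x')^2\dd\rT(x)\dd\rT(x'),
\]
where $[A,B]=AB-BA$ and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

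\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{asp:mom}--\ref{asp:ui}, the following are equivalent.
\begin{itemize}
\item[(i)] The estimator $\hf^{\,*}$ is efficient, that is, $\cR_n^*\sim\cP_n$.
\item[(ii)] The estimator $\hf_{w,g_n}$ is efficient for some stable sequence of filters.
\item[(iii)] $\Gamma(\lambda)\to0$ as $\lambda\to0$.
\end{itemize}
\end{theorem}

Condition (iii) asks that $w$ be nearly constant, on average, across the pairs of points linked by $H_\lambda(x,x')$. It can be verified from eigenvalues alone. Call a measurable function $m$ on $\cX$ a \emph{tilt} if $0<\inf m\le\sup m<\infty$, and put $L_m=M_m^{1/2}LM_m^{1/2}$. Up to unitary equivalence, $L_m$ is the integral operator of $K$ under the measure $m\rT$.

\begin{assumption}[Weyl law]\label{asp:weyl}
There is a finite measure $\nu\ll\rT$ such that, for every tilt $m$,
\[
 \lim_{\lambda\to0}\lambda^{1/\beta}\,\#\{\text{eigenvalues of }L_m\text{ above }\lambda\}=\nu(m^{1/\beta}),
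 \qquad\text{where }\nu(u)=\int u\dd\nu .
\]
\end{assumption}

\begin{theorem}\label{thm:weyl}
Under Assumptions~\ref{asp:mom}--\ref{asp:weyl}, the estimator $\hf^{\,*}$ is efficient and
\begin{equation}\label{eq:constant}
 \cR_n^*\sim\frac{2a+b}{b}\,R^{\frac{2b}{2a+b}}
 \left(\frac{a}{\beta(a+b)(2a+b)}\cdot\frac{\sigma^2\nu(w)}{n}\right)^{\frac{2a}{2a+b}} .
\end{equation}
\end{theorem}

No continuity of $w$ is required. Comparing \eqref{eq:constant} with the case $w=1$ shows that $n$ source labels are asymptotically worth $n\,\nu(1)/\nu(w)$ target labels, for all admissible $r$ and $\gamma$. The next theorem shows that other weights cannot achieve this.

\begin{theorem}\label{thm:unique}
Let Assumptions~\ref{asp:mom}--\ref{asp:weyl} hold with $\gamma=0$, and let $v=mw$ for a tilt $m$. Let $g_n(t)=h(t/\lambda_n')/t$, where $\lambda_n'\asymp n^{-1/(2r+1/\beta)}$ and $(1+t)h(t)/t$ extends continuously to $[0,\infty]$. Then
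\[
 \liminf_{n\to\infty}\frac{\cR_n(\hf_{v,g_n})}{\cR_n^*}\ \ge\
 1+\frac{2r}{2r+1/\beta}\left(1-\frac{\nu(w\,m^{1/(2\beta)})^2}{\nu(w)\,\nu(w\,m^{1/\beta})}\right).
\]
The right side does not depend on $h$ or $\lambda'_n$. It exceeds $1$ unless $m$ is constant $\nu$-almost everywhere.
\end{theorem}

The condition on $h$ covers ridge regression, gradient flow and Pinsker's filter. When $w$ and $1/w$ are bounded, the theorem applies to the unweighted algorithm, to the flattened weights $w^\theta$ of \cite{Shi00}, and to truncation at a fixed level.

\begin{corollary}[Mat\'ern kernels]\label{cor:matern}
Let $\cX=[0,1]^d$, $s>d/2$ and
\[
 K(x,x')=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-s}\dd\xi .
\]
Suppose that $\rT$ has a density $p$ bounded away from $0$ and $\infty$, and that $w$ satisfies Assumption~\ref{asp:mom}. Then Theorems~\ref{thm:weyl} and~\ref{thm:unique} hold for every $r>0$, with $\beta=2s/d$ and $\mathrm d\nu=(2\pi)^{-d}|B_d|\,p^{1/\beta}\dd x$, where $|B_d|$ is the volume of the unit ball. The effective sample size is
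\[
 n\,\frac{\int p^{1/\beta}\dd x}{\int w\,p^{1/\beta}\dd x}.
\]
\end{corollary}

The customary effective sample size \cite{Kis65} is $n/\int wp\dd x$, which never exceeds $n$. By the Cauchy--Schwarz inequality, the exact one is largest for the source density proportional to $p^{(1+1/\beta)/2}$, and it then exceeds $n$ unless $p$ is constant.

Here is an informal reason for these results. For a Mat\'ern kernel each fitted value is a local average, within which the weights are nearly equal. Their only effect is to set the local bandwidth. The choice $v=w$ produces the bandwidth that equalizes the worst-case bias over $\cX$.

We end with two examples in which importance weighting is inefficient. In both, the eigenfunctions, $w$ and $1/w$ are uniformly bounded, so Assumptions~\ref{asp:mom}--\ref{asp:ui} hold for every $r>0$.

\begin{example}[The loss can be arbitrarily large]\label{ex:linear}
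Let $\rT$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $K(x,x')=\sum_jj^{-\beta}x^{(j)}x'^{(j)}$. Obtain $\rS$ by changing the probability of $x^{(1)}=1$ to $\theta\in(0,1)$. The coordinates are orthonormal under both measures, so both define the same $\cF$ and the same loss. Theorem~\ref{thm:iff}, applied with target $\rS$, shows that the unweighted Pinsker algorithm is efficient. For the target $\rT$ we have $\omega_j=1/(4\theta(1-\theta))$ for all $j$. Hence \eqref{eq:pinsker} gives $\cP_n/\cR_n^*\to(4\theta(1-\theta))^{-2a/(2a+b)}$.
\end{example}

\begin{example}[The function space does not decide]\label{ex:circle}
Let $\rT$ be uniform on the circle, $w(x)=(1+\frac12\cos x)^{-1}$, and $K(x,x')=\sum_{k\in\mathbb Z}c_ke^{ik(x-x')}$. In the Fourier basis,
\[
 \cN(\lambda)\Gamma(\lambda)=\sum_l|\widehat w(l)|^2\sum_k\Big(\frac{c_k}{c_k+\lambda}-\frac{c_{k+l}}{c_{k+l}+\lambda}\Big)^2 .
\]
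For $c_k=(1+|k|)^{-\beta}$ the inner sum is at most $2|l|$, so $\Gamma(\lambda)\to0$. For $c_k=(2+(-1)^k)(1+|k|)^{-\beta}$ the inner sum at $l=1$ has order $\lambda^{-1/\beta}$, and $\widehat w(1)\ne0$, so $\Gamma(\lambda)\not\to0$. Both kernels generate the Sobolev space of order $\beta/2$. They also have the same interpolation spaces, decay exponent and embedding index.
\end{example}

\section{Related Work and Discussion}\label{sec:related}

For kernel ridge regression under covariate shift, rates were obtained in \cite{MPW23,Gog23}. General filters were treated in \cite{Giz22,FGS25,LG25}. More recent work covers estimated unbounded ratios \cite{LFSG26} and minimax rates for general source--target pairs \cite{Zam26}. These results leave constants unspecified. Our framework is that of Liu and Guo \cite{LG25}. They obtain the optimal exponent for $2r>\alpha_0$ when $w$ is bounded, and a smaller exponent when it is not. They conjecture the range of Assumption~\ref{asp:emb} for bounded $w$. Theorem~\ref{thm:value} covers that range, under the additional Assumption~\ref{asp:ui}.

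Two lines of work are closer to our question.
\begin{itemize}
\item \emph{Exact constants.} The shrinkage factors $\phi$ and the use of a Gaussian prior concentrated on an ellipsoid are due to Pinsker \cite{Pin80}. His theorem was carried over to Sobolev regression in \cite{Nus85}, and to nonuniform and random designs in \cite{GN90,Efr96}. For $d=1$, $r=1/2$, $\gamma=0$ and a uniform target, \eqref{eq:constant} is the classical constant, which contains the integral of the reciprocal design density. Without shift, Lu et al.\ \cite{Lu24} found Pinsker constants for inner product kernels in large dimension, and Li et al.\ \cite{LGSL24} found exact learning curves for analytic filters. These works do not address the efficiency of importance weighting.
\item \emph{Linear regression under shift.} Lei, Hu and Lee \cite{LHL21} saw the relevance of commutation in finite dimensions. When the source and target second-moment matrices commute exactly, they show that the minimax linear estimator has Pinsker's form and is within a factor $1.25$ of minimax. Otherwise they describe it by a convex program. Variational descriptions of the minimax risk up to universal constants appear in \cite{PWX24,LZCF25}. Our criterion is asymptotic and concerns multiplication by $w$. It is necessary as well as sufficient, and it gives the factor $1$ for an algorithm that needs neither covariance operator.
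\end{itemize}
Condition (iii) is a variant of the F{\o}lner condition in Szeg\H{o}-type limit theorems \cite{Bed97}. To verify it we differentiate a Weyl law with respect to the weight. Taking the first derivative is the familiar Feynman--Hellmann argument, and we also use the second. To our knowledge, the equivalence in Theorem~\ref{thm:iff} and the uniqueness in Theorem~\ref{thm:unique} are new. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Precision of the available optimality results}\label{tab}
\begin{tabular}{lll}
\toprule
 & Setting & Precision\\
\midrule
\cite{MPW23,Gog23,Giz22,FGS25,LG25} & kernel methods under shift & rates\\
\cite{LHL21,PWX24,LZCF25} & linear models under shift & constant factors\\
\cite{Nus85,GN90,Efr96,Lu24} & particular function classes, no importance weights & $1+o(1)$\\
This paper & weighted spectral algorithms, general kernels & $1+o(1)$\\
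\bottomrule
\end{tabular}
\end{table}

Our results assume that $w$ is known, and the tuning depends on $r$, $R$ and $\sigma$. When (iii) fails we prove that $\liminf\cR_n^*/\cP_n<1$, but we do not compute $\cR_n^*$ in general.

\section{Proof of Main Theorems}\label{sec:proof}

We first evaluate the risk of $\hf^{\,*}$. We then construct one prior that serves for both lower bounds. Next we build a better estimator when (iii) fails, and finally we turn to the Weyl law.

Unless stated otherwise, $\lambda=\lambda_n$, $\cN=\cN(\lambda)$ and $H=H_\lambda$. We write $\psi=1-\phi$, $\phi_j=\phi(t_j/\lambda)$, $\Phi=\phi(L/\lambda)$ and $\Psi=I-\Phi$. The orthogonal projection onto the span of the $e_j$ with $t_j>\lambda$ is $P$. We put $w_D=\min\{w,D\}$ and abbreviate $M=M_w$, $M_D=M_{w_D}$. A \emph{profile} is a continuous function $h$ on $[0,\infty)$ with $|h(t)|\le C\min\{t,1\}$. For a profile $h$, the operator $Mh(L/\lambda)$ is Hilbert--Schmidt by Lemma~\ref{lem:sums}, and $h(L/\lambda)M$ denotes its adjoint. By Lemma~\ref{lem:order},
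\begin{equation}\label{eq:orders}
 \frac{\cN}{n}\asymp\lambda^{2r},\qquad
 \cP_n=R^2\lambda^{2a}+\cV_n\asymp\lambda^{2a},\qquad\text{where}\quad
 \cV_n=\frac{\sigma^2}{n}\sum_jt_j^{-\gamma}\omega_j\phi_j^2 .
\end{equation}

It is convenient to work entirely in $L^2$. Define
\[
 k_x=\sum_jt_j^{1/2}e_j(x)e_j,\qquad z_x=(L+\lambda)^{-1/2}k_x,\qquad
 \hL=\frac1n\sum_iw(x_i)\,k_{x_i}\otimes k_{x_i},
\]
and put $X=I+L/\lambda$, $Y=I+\hL/\lambda$. The map $L^{1/2}$ is an isometry from $(\ker L)^\perp$ onto $\cH$ that sends $k_x$ to $K(\cdot,x)$. Therefore
\begin{equation}\label{eq:rep}
 \hf_{w,g}=L^{1/2}g(\hL)\,\frac1n\sum_iw(x_i)y_ik_{x_i},\qquad \ip{u,z_x}=(H^{1/2}u)(x).
\end{equation}

By Assumption~\ref{asp:emb} we can fix $\alpha\le1$ with $\alpha<2r+1/\beta$ and $\sum_jt_j^\alpha e_j^2$ essentially bounded. Since $t/(t+\lambda)\le(t/\lambda)^\alpha$,
\begin{equation}\label{eq:z}
 \|z_x\|^2\le C\lambda^{-\alpha}\quad\text{almost everywhere.}
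\end{equation}
The quantity $(\lambda^{-\alpha}/n)^{1/2}$ has order $\lambda^{r+(1/\beta-\alpha)/2}$, and this exponent exceeds $(r-1/2)_+$. Hence there are $\delta_0,c>0$ such that
\begin{equation}\label{eq:eta}
 \eta=n^{\delta_0}(\lambda^{-\alpha}/n)^{1/2}\quad\text{satisfies}\quad \eta\,\lambda^{-(r-1/2)_+}=O(n^{-c}).
\end{equation}
Let $\cE$ be the event that, in operator norm,
\begin{equation}\label{eq:event}
 \Big\|\frac1n\sum_iw(x_i)^l\,z_{x_i}\otimes z_{x_i}-\int w(x)^{l-1}z_x\otimes z_x\dd\rT(x)\Big\|\le\eta\qquad\text{for }l=1,2 .
\end{equation}
The case $l=1$ says that $\|X^{-1/2}(Y-X)X^{-1/2}\|\le\eta$. We call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$, uniformly over $\cF$. By Lemma~\ref{lem:conc}, $\mathbb P(\cE^c)$ is negligible.

\subsection{Proof of Theorem~\ref{thm:value}}

\begin{proposition}\label{pro:upper}
$\cR_n(\hf^{\,*})\le(1+o(1))\cP_n$.
\end{proposition}

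\begin{proof}
Let $f=L^ru\in\cF$. Put $f_2=(I-P)f$, $s=(1-\gamma)/2$, $g(t)=\phi(t)/t$ and
\[
 \zeta=\frac1n\sum_iw(x_i)\big(f_2(x_i)+\sigma\varepsilon_i\big)z_{x_i}.
\]
Since $Pf(x)=\ip{L^{r-1/2}Pu,k_x}$, formula \eqref{eq:rep} gives
\begin{equation}\label{eq:decomp}
 L^{-\gamma/2}(\hf^{\,*}-f)=-L^s\psi(\hL/\lambda)L^{r-1/2}Pu-L^{-\gamma/2}f_2+\lambda^{-1/2}L^sg(\hL/\lambda)X^{1/2}\zeta .
\end{equation}

We first bound $\zeta$. We have $f_2\in\cF$, $\|f_2\|\le R\lambda^r$ and $\E\zeta=H^{1/2}f_2$. Splitting the integral at $w=n^{\delta_0}$ and using \eqref{eq:z} and Lemma~\ref{lem:tail}, we find that the part of the variance of $\zeta$ due to $f_2$ is at most
\begin{equation}\label{eq:f2}
 \frac1n\int wf_2^2\,\|z_x\|^2\dd\rT=O(\eta^2\lambda^{2r}).
\end{equation}
The part due to the noise is $\frac{\sigma^2}{n}\sum_j\frac{t_j}{t_j+\lambda}\omega_j$, which is $O(\lambda^{2r})$ by Lemma~\ref{lem:sums}. Thus $\E\|\zeta\|^2=O(\lambda^{2r})$.

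Next, $\|L^sX^{-s}\|\le\lambda^s$ and $\|X^{-(r-1/2)}L^{r-1/2}P\|\le C\lambda^{r-1/2}$, and $s+r-1/2=a$. Apply Lemma~\ref{lem:pert} to $\psi$ with exponents $(s,r-1/2)$ and to $g$ with exponents $(s,1/2)$. On $\cE$, replacing $\hL$ by $L$ then changes \eqref{eq:decomp} by at most $o(\lambda^a)+o(\lambda^{-\gamma/2})\|\zeta\|$ in norm. This has second moment $o(\lambda^{2a})$. The contribution of $\cE^c$ to the risk is negligible by Lemma~\ref{lem:tail}.

After the replacement, the right side of \eqref{eq:decomp} has mean $-L^a\Psi u$, because $g(L/\lambda)f_2=0$. This mean has norm at most $R\lambda^a$. The variance is $\cV_n+O(\eta^2\lambda^{2a})$, by \eqref{eq:f2} and the identity
\[
 \lambda^{-1/2}L^sg(L/\lambda)X^{1/2}z_x=\sum_jt_j^{-\gamma/2}\phi_je_j(x)e_j .
\]
All these bounds are uniform in $f$, so \eqref{eq:orders} gives the claim.
\end{proof}

We now define the prior. Fix $\delta\in(0,1/2)$ and $D\ge1$. Let $\chi\colon[0,\infty)\to[0,1]$ be Lipschitz, compactly supported in $(1,\infty)$, and equal to $1$ on $[1+\delta,1/\delta]$. Put
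\[
 \vartheta(t)=(1-\delta)\chi(t)(t^a-1)_+^{1/2},\qquad \vartheta_j=\vartheta(t_j/\lambda),\qquad \Theta=\vartheta(L/\lambda),\qquad u_j=M_D^{1/2}e_j .
\]
The set $J=\{j:\vartheta_j>0\}$ has $O(\cN)$ elements, and $t_j\asymp\lambda$ on $J$. Let $\xi$ be a standard Gaussian vector in the span of $\{u_j:j\in J\}$. The prior is the law of
\begin{equation}\label{eq:prior}
 f=\frac{\sigma}{\sqrt n}\,\Theta M_D^{1/2}\xi=\frac{\sigma}{\sqrt n}\sum_{j\in J}\vartheta_j\ip{u_j,\xi}e_j .
\end{equation}
By \eqref{eq:pinsker}, $\E\|L^{-r}f\|^2\le(1-\delta)^2R^2$. Define
\[
 \mathcal B_n=\frac{\sigma^2}{n}\sum_{j\in J}t_j^{-\gamma}\frac{\vartheta_j^2}{1+\vartheta_j^2}\|u_j\|^2 .
\]
We have $\vartheta^2/(1+\vartheta^2)\ge(1-\delta)^2\phi$ on $[1+\delta,1/\delta]$, and $\phi\le a\delta$ on $[0,1+\delta]$. Lemma~\ref{lem:sums} controls the indices with $t_j>\lambda/\delta$ and the differences $\omega_j-\|u_j\|^2$. For large $n$ we obtain
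\begin{equation}\label{eq:BP}
 \cP_n-\mathcal B_n\le C\big(\delta^{1/\beta}+\sS(w\mathbf 1_{\{w>D\}})\big)\cP_n,
\end{equation}
with $C$ independent of $\delta$ and $D$. The factor on the right tends to $0$ as $\delta\to0$ and $D\to\infty$.

\begin{proposition}\label{pro:filters}
For every stable sequence of filters, $\cR_n(\hf_{w,g_n})\ge\mathcal B_n-o(\lambda^{2a})$.
\end{proposition}

\begin{proof}
The estimator $\hf=\hf_{w,g_n}$ is linear in the labels, so its risk is a constant plus a nonnegative quadratic form in $f$. Since $\E\|L^{-r}f\|^2\le R^2$, its average risk under \eqref{eq:prior} is at most $\cR_n(\hf)$. We bound this average from below, conditionally on inputs in $\cE$.

Put $G=\lambda X^{1/2}g_n(\hL)X^{1/2}$ and $T=H^{1/2}GH^{1/2}$. Both are self-adjoint, and stability gives $\|G\|\le C$. By \eqref{eq:rep},
\[
 \hf=H^{1/2}G\,\frac1n\sum_iw(x_i)y_iz_{x_i}.
\]
Since $g_n(\hL)$ commutes with $Y^{-1}$, we have
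\[
 [G,X^{-1}]=\lambda X^{1/2}[g_n(\hL),X^{-1}-Y^{-1}]X^{1/2}=Q-Q^*,\qquad Q=GX^{-1}(I-X^{1/2}Y^{-1}X^{1/2}).
\]
Hence $\|[T,X^{-1}]\|=O(\eta)$. The operator $\Theta$ is a fixed continuous function of $X^{-1}$. Polynomial approximation therefore gives $\|[T,\Theta]\|\to0$ uniformly on $\cE$.

Put $v_j=M_D^{1/2}Te_j$. For $f=Pf$ we have $f(x)=\ip{H^{-1/2}f,z_x}$ and $\|H^{-1/2}f\|\le\sqrt2\|f\|$. By \eqref{eq:event} with $l=1$, the conditional mean of $\hf$ is within $O(\eta)\|f\|$ of $Tf$. Up to an error $o(\lambda^{2a})$, the average squared bias is thus at least
\[
 \frac{\sigma^2}{n}\sum_{j\in J}t_j^{-\gamma}\|M_D^{1/2}\Theta(I-T)e_j\|^2
 =\frac{\sigma^2}{n}\sum_{j\in J}t_j^{-\gamma}\big(\vartheta_j^2\|u_j-v_j\|^2+o(1)\big).
\]
By \eqref{eq:event} with $l=2$, the conditional variance of $\ip{\hf,e_j}$ is
\[
 \frac{\sigma^2}{n^2}\sum_iw(x_i)^2\ip{GH^{1/2}e_j,z_{x_i}}^2
 =\frac{\sigma^2}{n}\Big(\int w\,(Te_j)^2\dd\rT+O(\eta)\Big)\ge\frac{\sigma^2}{n}\big(\|v_j\|^2-O(\eta)\big).
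\]
The error terms are uniform in $j$. We conclude with the inequality $\vartheta_j^2\|u_j-v_j\|^2+\|v_j\|^2\ge\frac{\vartheta_j^2}{1+\vartheta_j^2}\|u_j\|^2$ and the fact that $\mathbb P(\cE)\to1$.
\end{proof}

Theorem~\ref{thm:value} follows from Propositions~\ref{pro:upper} and~\ref{pro:filters}, together with \eqref{eq:orders} and \eqref{eq:BP}.

\subsection{Proof of Theorem~\ref{thm:iff}}

Proposition~\ref{pro:filters} used that the estimator nearly commutes with $\Theta$. If instead the density ratio does, the same bound holds for all estimators.

\begin{proposition}\label{pro:bayes}
If $\Gamma(\lambda)\to0$ as $\lambda\to0$, then $\cR_n^*\ge\mathcal B_n-o(\lambda_n^{2a})$.
\end{proposition}

\begin{proof}
Under \eqref{eq:prior}, the covariance of $L^{-r}f$ has trace at most $(1-\delta)^2R^2$ and norm $O(\lambda^{-2r}/n)=O(1/\cN)$. So $\|L^{-r}f\|^2$ has variance $O(1/\cN)$, and $\E[\|L^{-r}f\|^2\mathbf 1_{\{f\notin\cF\}}]\to0$.

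Given any estimator, project it in $\|\cdot\|_\gamma$ onto the compact convex set $\cF\cap\operatorname{span}\{e_j:j\in J\}$. This does not increase the loss when $f$ belongs to that set. For the other $f$ in the span, the loss is at most $C\lambda^{2a}\|L^{-r}f\|^2$. Therefore $\cR_n^*$ is at least the Bayes risk minus $o(\lambda^{2a})$.

The posterior covariance of $\xi$ is $(I+F)^{-1}$, where $\ip{u,Fu}=\frac1n\sum_i(\Theta M_D^{1/2}u)(x_i)^2$. So the Bayes risk equals
\[
 \frac{\sigma^2}{n}\sum_{j\in J}t_j^{-\gamma}\vartheta_j^2\,\E\ip{u_j,(I+F)^{-1}u_j}.
\]
Put $d_j=\|M^{-1/2}[\Theta,M_D]e_j\|$. Since $\|M^{-1/2}M_De_j\|\le\|u_j\|$,
\[
 \E\ip{u_j,Fu_j}=\|M^{-1/2}\Theta M_De_j\|^2\le(\vartheta_j\|u_j\|+d_j)^2 .
\]
Apply $\ip{u,A^{-1}u}\ge2c\|u\|^2-c^2\ip{u,Au}$ with $A=I+F$ and $c=(1+\vartheta_j^2)^{-1}$. The Bayes risk is then at least $\mathcal B_n-Cn^{-1}\lambda^{-\gamma}\sum_{j\in J}(d_j+d_j^2)$.

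As $|J|=O(\cN)$, it remains to show that $\sum_jd_j^2=o(\cN)$. Let $\Theta(x,x')$ be the integral kernel of $\Theta$. For every $D'\ge1$,
\begin{align*}
 \sum_jd_j^2&\le\iint\frac{(w_D(x)-w_D(x'))^2}{w(x)}\,\Theta(x,x')^2\dd\rT(x)\dd\rT(x')\\
 &\le D'\,\|[M,\Theta]\|_{\HS}^2+D^2\sum_j\vartheta_j^2\int_{\{w<1/D'\}}w^{-1}e_j^2\dd\rT .
\end{align*}
The first term is $o(\cN)$ by Lemma~\ref{lem:comm}. By Assumption~\ref{asp:ui}, the second is an arbitrarily small multiple of $\cN$ when $D'$ is large.
\end{proof}

For the converse we rotate the residual of Pinsker's estimator. The rotation changes the worst-case bias only at second order. At first order it lowers the variance, by an amount measured by the commutator.

\begin{proposition}\label{pro:rotate}
If $\Gamma(\lambda)\not\to0$ as $\lambda\to0$, then $\liminf_n\cR_n^*/\cP_n<1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comm} there is $c_0>0$ such that $\|[M,\Phi]\|_{\HS}^2\ge c_0\cN$ along a subsequence. We work along it. Let $D,k\ge1$ and $\tau\in(0,1/2)$ be constants to be chosen. With $\ell=L/\lambda$, define
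\[
 S=[\Phi,M_D],\qquad U=\min\{\ell,k\}^{\gamma/2},\qquad V=\min\{1,k/\ell\}^{\gamma/2}.
\]
Here $V=I$ on $\ker L$ and zeroth powers equal $I$, so $U=\ell^{\gamma/2}V$. Put
\[
 B^0=\ell^{-\gamma/2}\Phi,\qquad Z=USV\Psi,\qquad B=B^0-\tau Z,\qquad A=\ell^{\gamma/2}B .
\]
We shall construct an estimator with mean $Af$.

\emph{Bias.} For $f=L^ru\in\cF$,
\[
 f-Af=\lambda^r\ell^{\gamma/2}(I+\tau USU)\,\ell^a\Psi u .
\]
The operator $USU$ is skew-adjoint with norm at most $2Dk^\gamma$, and $\|\ell^a\Psi\|\le1$. Hence
\begin{equation}\label{eq:rotbias}
 \|f-Af\|_\gamma^2\le R^2\lambda^{2a}(1+4D^2k^{2\gamma}\tau^2).
\end{equation}

\emph{Variance.} The operator $I-V\Psi$ vanishes on the range of $I-P$. So each of $B^0$, $Z$ and $B$ has the form $Q_1P+Q_2PM_D$ with $\|Q_1\|,\|Q_2\|=O(1)$. Such an operator maps $f$ to $\int f(x)(Q_1+w_D(x)Q_2)p_x\dd\rT(x)$, where $p_x=\sum_{t_j>\lambda}e_j(x)e_j$. Denote the corresponding vectors $(Q_1+w_D(x)Q_2)p_x$ by $B^0_x$, $Z_x$ and $B_x$. Their norms are $O(\|z_x\|)$, so
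\[
 \int w\|B_x\|^2\dd\rT=\int w\|B^0_x\|^2\dd\rT-2\tau\Tr(ZMB^0)+O(\tau^2\cN).
\]
We have $B^0U=\Phi V$, $S^*=-S$ and $\Psi M\Phi-\Phi M\Psi=[M,\Phi]$. Therefore
\[
 2\Tr(ZMB^0)=2\Tr(SV\Psi M\Phi V)=\big\langle[M_D,\Phi],\,V[M,\Phi]V\big\rangle_{\HS}.
\]
Both arguments are close to $[M,\Phi]$, whose Hilbert--Schmidt norm is $O(\cN^{1/2})$. Indeed, Lemma~\ref{lem:sums} and the bound $\|[M,\Phi]e_j\|\le\|Me_j\|$ give
\begin{gather*}
 \|[M-M_D,\Phi]\|_{\HS}^2\le C\,\sS(w^2\mathbf 1_{\{w>D\}})\,\cN,\\
 \|[M,\Phi]-V[M,\Phi]V\|_{\HS}^2\le4\sum_{t_j>k\lambda}\|Me_j\|^2\le Ck^{-1/\beta}\cN,
\end{gather*}
with $C$ independent of $D$ and $k$. Fix $D$ and $k$ so large that $2\Tr(ZMB^0)\ge c_0\cN/2$. Then, with $c,C>0$ independent of $\tau$,
\begin{equation}\label{eq:rotvar}
 \frac{\sigma^2\lambda^{-\gamma}}{n}\int w\|B_x\|^2\dd\rT\le\cV_n-(c\tau-C\tau^2)\lambda^{2a}.
\end{equation}

\emph{The estimator.} We use a standard one-step correction. Let $\widetilde f$ be the estimator of Proposition~\ref{pro:upper} for $\gamma=0$, computed from the first $n_0=\lceil\tau^2n\rceil$ observations. It satisfies $\E\|\widetilde f-f\|^2=O(\lambda^{2r})$, and $\E\|\widetilde f\|_\infty^2=O(\lambda^{-2})$ by Lemma~\ref{lem:tail}. As in \eqref{eq:f2}, it follows that
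\begin{equation}\label{eq:pilot}
 \frac1n\,\E\int w\,(f-\widetilde f)^2\|z_x\|^2\dd\rT=O(\eta^2\lambda^{2r}).
\end{equation}
Define
\[
 \check f=\ell^{\gamma/2}\Big(B\widetilde f+\frac1{n-n_0}\sum_{i>n_0}w(x_i)\big(y_i-\widetilde f(x_i)\big)B_{x_i}\Big).
\]
Given $\widetilde f$, its mean is $Af$, and its variance in $\|\cdot\|_\gamma$ is at most
\[
 \frac{\lambda^{-\gamma}}{n-n_0}\int w\big(\sigma^2+(f-\widetilde f)^2\big)\|B_x\|^2\dd\rT .
\]
Combining \eqref{eq:rotbias}, \eqref{eq:rotvar} and \eqref{eq:pilot} gives $\cR_n(\check f)\le\cP_n-(c\tau-C'\tau^2-o(1))\lambda^{2a}$, with $C'$ independent of $\tau$. A small $\tau$ proves the claim.
\end{proof}

Statements (i) and (ii) are equivalent by Theorem~\ref{thm:value}. Proposition~\ref{pro:bayes} and \eqref{eq:BP} show that (iii) implies (i), and Proposition~\ref{pro:rotate} gives the converse. This proves Theorem~\ref{thm:iff}.

\subsection{Proof of Theorem~\ref{thm:weyl}}

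For a profile $h$, put $\cI(h)=\beta^{-1}\int_0^\infty h(t)\,t^{-1-1/\beta}\dd t$.

\begin{proposition}\label{pro:weyl}
Let Assumptions~\ref{asp:eig} and~\ref{asp:weyl} hold. For every tilt $m$, bounded function $u$ and profile $h$, as $\lambda\to0$,
\[
 \lambda^{1/\beta}\Tr\big(M_u\,h(L_m/\lambda)\big)\to\cI(h)\,\nu(u\,m^{1/\beta}),\qquad
 \lambda^{1/\beta}\|[M_u,h(L_m/\lambda)]\|_{\HS}^2\to0 .
\]
\end{proposition}

\begin{proof}
The operator $L_m$ satisfies both assumptions with $m^{1/\beta}\nu$ in place of $\nu$, so we may take $m=1$. For real $s$ with $|s|\,\|u\|_\infty<1$, the operator $L_{1+su}$ has the same nonzero eigenvalues as $L+sL^{1/2}M_uL^{1/2}$. Hence
\[
 \log\frac{\det(I+L_{1+su}/\lambda)}{\det(I+L/\lambda)}
 =\log\det\big(I+sH_\lambda^{1/2}M_uH_\lambda^{1/2}\big)
 =\sum_{k\ge1}\frac{(-1)^{k-1}s^k}{k}\Tr\big((M_uH_\lambda)^k\big).
\]
If $N_A(t)$ counts the eigenvalues of $A$ above $t$, then $\log\det(I+A/\lambda)=\int_0^\infty N_A(\lambda t)(1+t)^{-1}\dd t$. By dominated convergence, $\lambda^{1/\beta}$ times the left side above tends to
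\[
 c_\beta\,\nu\big((1+su)^{1/\beta}-1\big),\qquad c_\beta=\int_0^\infty\frac{t^{-1/\beta}}{1+t}\dd t .
\]
Since $|\Tr((M_uH_\lambda)^k)|\le\|u\|_\infty^k\cN(\lambda)$, Vitali's theorem shows that the Taylor coefficients in $s$ converge. The first coefficient, and the second after polarization, give
\begin{equation}\label{eq:taylor}
 \lambda^{1/\beta}\Tr(M_uH_\lambda)\to\frac{c_\beta}{\beta}\nu(u),\qquad
 \lambda^{1/\beta}\Tr(M_uH_\lambda M_{u'}H_\lambda)\to\frac{c_\beta}{\beta}\Big(1-\frac1\beta\Big)\nu(uu')
\end{equation}
for all bounded $u$ and $u'$. The second limit is the same for the pairs $(u^2,1)$ and $(u,u)$. Therefore
\[
 \|[M_u,H_\lambda]\|_{\HS}^2=2\Tr(M_{u^2}H_\lambda^2)-2\Tr(M_uH_\lambda M_uH_\lambda)=o(\lambda^{-1/\beta}).
\]
Lemma~\ref{lem:comm} extends this to every profile.

By \eqref{eq:taylor} and scaling, the first claim holds for $h_c(t)=t/(t+c)$ with any $c>0$. The ratios $h_c/h_1$ span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone--Weierstrass theorem. Moreover $|\Tr(M_uh(L/\lambda))|\le\|u\|_\infty\|h/h_1\|_\infty\cN(\lambda)$. So the claim holds for continuous $h$ with compact support in $(0,\infty)$, and then for every profile by Lemma~\ref{lem:sums}.
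\end{proof}

For $m=1$, both limits extend to $u=w$. Indeed, we apply them to $w_D$ and control $w-w_D$ by Lemma~\ref{lem:sums} and Assumption~\ref{asp:ui}. In particular $\nu(w)<\infty$ and $\Gamma(\lambda)\to0$, so $\cR_n^*\sim\cP_n$ by Theorem~\ref{thm:iff}. Direct integration gives
\[
 \cI(t^{-\gamma}\phi\psi)=\frac{a}{\beta(a+b)(2a+b)},\qquad \cI(t^{-\gamma}\phi)=\frac{a}{\beta b(a+b)} .
\]
Inserting these values in \eqref{eq:balance} and \eqref{eq:pinsker}, we obtain
\begin{equation}\label{eq:share}
 R^2\lambda_n^{2a+b}\sim\frac{a\,\sigma^2\nu(w)}{\beta(a+b)(2a+b)\,n},\qquad
 \cP_n\sim\frac{2a+b}{b}R^2\lambda_n^{2a},\qquad \frac{\cV_n}{\cP_n}\to\frac{2a}{2a+b}.
\end{equation}
This yields \eqref{eq:constant} and proves Theorem~\ref{thm:weyl}.

\subsection{Proof of Theorem~\ref{thm:unique}}

Write $\hf_v=\hf_{v,g_n}$, and let $\Delta_n=\E_0\|\hf_v-\hf^{\,*}\|^2$, with the expectation taken at $f=0$. Both estimators are linear in the labels, so $\E_f\|\hf_v-\hf^{\,*}\|^2\ge\Delta_n$ for every $f$. Expanding the risk of $(1-\tau)\hf^{\,*}+\tau\hf_v$ gives
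\[
 \cR_n^*\le(1-\tau)\cR_n(\hf^{\,*})+\tau\cR_n(\hf_v)-\tau(1-\tau)\Delta_n,\qquad0<\tau<1 .
\]
The estimator $\hf^{\,*}$ is efficient. Letting $n\to\infty$ and then $\tau\to0$, we get
\begin{equation}\label{eq:convex}
 \liminf_n\cR_n(\hf_v)/\cR_n^*\ge1+\liminf_n\Delta_n/\cP_n .
\end{equation}

Multiplying $v$ by a constant amounts to rescaling $\lambda_n'$, so we may assume that $\int m\dd\rT=1$. Then $\hf_v$ is the importance-weighted algorithm for the target $m\rT$, which satisfies Assumptions~\ref{asp:mom} and~\ref{asp:eig}. The quantity
\[
 \|z_x\|^2=\sup\{f(x)^2: f\in\cH,\ \|f\|^2+\lambda\|f\|_\cH^2\le1\}
\]
changes by a bounded factor when $(\rT,\lambda)$ is replaced by $(m\rT,\lambda_n')$. Hence Lemmas~\ref{lem:conc} and~\ref{lem:pert} apply to the new target. So do Lemma~\ref{lem:tail} and the bound $\E_0\|\zeta\|^2=O(\lambda^{2r})$.

As in Proposition~\ref{pro:upper}, now with exponents $(1/2,1/2)$, we may replace the empirical operator by its mean in both estimators. At $f=0$ the resulting error has second moment $o(\lambda^{2r})$. Each estimator becomes $\frac\sigma n\sum_iw(x_i)\varepsilon_iA(\cdot,x_i)$, where $A(\cdot,\cdot)$ is the integral kernel of an operator $A$ on $L^2$. For $\hf^{\,*}$ this operator is $\Phi$. For $\hf_v$ it is $M_m^{-1/2}TM_m^{1/2}$ with $T=h(L_m/\lambda_n')$, and by Proposition~\ref{pro:weyl} it differs from $T$ by $o(\cN^{1/2})$ in Hilbert--Schmidt norm. Thus, for every $D$,
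\[
 \Delta_n\ge\frac{\sigma^2}{n}\|(T-\Phi)M_D^{1/2}\|_{\HS}^2-o(\lambda^{2r}).
\]

Put $N_1=\cI(h^2)(\lambda_n')^{-1/\beta}$, $N_2=\cI(\phi^2)\lambda^{-1/\beta}$ and $\mu=m^{1/(2\beta)}$. By Proposition~\ref{pro:weyl}, the squared Hilbert--Schmidt norms of $TM_D^{1/2}$ and $\Phi M_D^{1/2}$ are $N_1\nu(w_D\mu^2)$ and $N_2\nu(w_D)$, up to $o(\cN)$. Their inner product is at most
\[
 \|TM_D^{1/2}M_\mu^{-1/2}\|_{\HS}\,\|\Phi M_D^{1/2}M_\mu^{1/2}\|_{\HS}=\sqrt{N_1N_2}\,\nu(w_D\mu)+o(\cN).
\]
Minimizing the resulting quadratic in $\sqrt{N_1}$ gives
\[
 \|(T-\Phi)M_D^{1/2}\|_{\HS}^2\ge N_2\Big(\nu(w_D)-\frac{\nu(w_D\mu)^2}{\nu(w_D\mu^2)}\Big)-o(\cN).
\]
Finally, $\cV_n\sim\sigma^2N_2\nu(w)/n$. Letting $D\to\infty$ and using \eqref{eq:share} and \eqref{eq:convex} proves the bound. The last assertion of the theorem is the equality case of the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Corollary~\ref{cor:matern}}

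We use the eigenvalue asymptotics of Widom and of Birman and Solomyak \cite{Wid63,BS70}. For a bounded measurable $V\ge0$ on $[0,1]^d$, consider the operator with kernel $V(x)^{1/2}K(x,x')V(x')^{1/2}$ on $L^2(\mathrm dx)$. Its number of eigenvalues above $\lambda$ is
\[
 \lambda^{-d/(2s)}\Big((2\pi)^{-d}|B_d|\int V^{d/(2s)}\dd x+o(1)\Big)\qquad\text{as }\lambda\to0 .
\]
Taking $V=mp$ gives Assumptions~\ref{asp:eig} and~\ref{asp:weyl}.

The space $\cH$ is the Sobolev space of order $s$ on the cube. The Gagliardo--Nirenberg inequality gives $\|f\|_\infty\le C\|f\|^{1-1/\beta}\|f\|_\cH^{1/\beta}$. On the span of $e_1,\dots,e_k$ it yields $\|f\|_\infty^2\le Ct_k^{-1/\beta}\|f\|^2$, which means that $\sum_{j\le k}e_j^2\le Ck$. This implies Assumption~\ref{asp:ui}. It also implies $\alpha_0=1/\beta$, so Assumption~\ref{asp:emb} holds for every $r>0$. \qed

\begin{thebibliography}{99}\small
\bibitem{Bed97} E. B\'edos. On F{\o}lner nets, Szeg\H{o}'s theorem and other eigenvalue distribution theorems. \emph{Exposition. Math.} 15, 1997.
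\bibitem{BS70} M. Sh. Birman and M. Z. Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. \emph{Math. USSR-Izv.} 4, 1151--1168, 1970.
\bibitem{Efr96} S. Efromovich. On nonparametric regression for IID observations in a general setting. \emph{Ann. Statist.} 24, 1996.
\bibitem{FGS25} J. Fan, Z.-C. Guo and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625, 2025.
\bibitem{FS20} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Giz22} E. R. Gizewski et al. On a regularization of unsupervised domain adaptation in RKHS. \emph{Appl. Comput. Harmon. Anal.} 57, 2022.
\bibitem{Gog23} D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.
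\bibitem{GN90} G. K. Golubev and M. Nussbaum. A risk bound in Sobolev class regression. \emph{Ann. Statist.} 18, 1990.
\bibitem{Kis65} L. Kish. \emph{Survey Sampling}. Wiley, 1965.
\bibitem{LHL21} Q. Lei, W. Hu and J. D. Lee. Near-optimal linear regression under distribution shift. \emph{ICML}, 2021. arXiv:2106.12108.
\bibitem{LGSL24} Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.
\bibitem{LFSG26} R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
\bibitem{LG25} R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv:2509.05106, 2025.
\bibitem{LZCF25} Y. Liu, H. Zhang, Q. Chen and C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047, 2025.
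\bibitem{Lu24} W. Lu, J. Ding, H. Zhang and Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915, 2024.
\bibitem{MPW23} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.
\bibitem{Nus85} M. Nussbaum. Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Ann. Statist.} 13, 1985.
\bibitem{PWX24} R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.
\bibitem{Pin80} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 1980.
\bibitem{Shi00} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90, 2000.
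\bibitem{Wid63} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295, 1963.
\bibitem{Zam26} P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\bibitem{ZLL24} H. Zhang, Y. Li and Q. Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

The first two lemmas concern sums over the spectrum. Assumption~\ref{asp:ui} implies that $\sS(w)$, $\sS(w^2)$ and $\sS(1/w)$ are finite.

\begin{lemma}\label{lem:sums}
Let $u\ge0$ and $\bar u_j=\int ue_j^2\dd\rT$. For $\lambda>0$ and $0<\delta\le1$,
\begin{gather*}
 \sum_j\min\{t_j/\lambda,1\}\,\bar u_j\le C\,\sS(u)\,\lambda^{-1/\beta},\\
 \sum_{t_j/\lambda\notin[\delta,1/\delta]}\min\{t_j/\lambda,1\}\,\bar u_j\le C\,\sS(u)\big(\delta^{1/\beta}+\delta^{1-1/\beta}\big)\lambda^{-1/\beta}.
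\end{gather*}
If $\sS(u)<\infty$ and $h$ is a profile, then $\sup_\lambda\lambda^{1/\beta}\sum_j(|h-\tilde h|+|h-\tilde h|^2)(t_j/\lambda)\,\bar u_j$ can be made arbitrarily small by a Lipschitz $\tilde h$ with compact support in $(0,\infty)$.
\end{lemma}

\begin{proof}
At most $Ct^{-1/\beta}$ eigenvalues exceed $t$, so $\sum_{t_j>t}\bar u_j\le C\sS(u)t^{-1/\beta}$. Summing over dyadic intervals gives $\sum_{t_j\le t}t_j\bar u_j\le C\sS(u)t^{1-1/\beta}$. Both inequalities follow. For the last claim, approximate $h$ uniformly on $[\delta,1/\delta]$ while keeping $|\tilde h(t)|\le C\min\{t,1\}$, and take $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:order}
We have $\lambda_n\asymp n^{-1/(2r+1/\beta)}$, and \eqref{eq:orders} holds.
\end{lemma}

\begin{proof}
As a function of $\lambda\in(0,t_1]$, the first sum in \eqref{eq:pinsker} decreases continuously and strictly from $\infty$ to $0$. So $\lambda_n$ is well defined and tends to $0$. Multiplying its equation by $\lambda_n^{2a}$ gives
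\begin{equation}\label{eq:balance}
 R^2\lambda_n^{2a}=\frac{\sigma^2}{n}\sum_jt_j^{-\gamma}\omega_j\phi_j(1-\phi_j).
\end{equation}
Hence $\cP_n=R^2\lambda_n^{2a}+\cV_n$. By Lemma~\ref{lem:sums}, the sums in \eqref{eq:balance} and in $\cP_n$ are $O(\lambda_n^{-b})$. Jensen's inequality gives $\sum_{j\le k}\omega_j\ge k/\sS(1/w)$. For a large constant $A$, the $\omega_j$ with $2\lambda_n<t_j\le A\lambda_n$ therefore add up to at least $c\lambda_n^{-1/\beta}$. So both sums have exact order $\lambda_n^{-b}$, and $\lambda_n^{2a+b}\asymp1/n$. It remains to note that $2a+b=2r+1/\beta$.
\end{proof}

The next three lemmas hold for any $\lambda\asymp n^{-1/(2r+1/\beta)}$. They use only Assumptions~\ref{asp:mom} and~\ref{asp:eig} together with \eqref{eq:z} and \eqref{eq:eta}.

\begin{lemma}\label{lem:conc}
The probability of $\cE^c$ is negligible.
\end{lemma}

\begin{proof}
We use the following operator Bernstein inequality \cite[Theorem~27]{FS20}. Let $Z_i$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\|Z_i\|\le B$ and $\E Z_i^2\preceq V$, where $V$ is of trace class. Let $\tau\ge1$ and $\tau'=\tau\log(2e\Tr V/\|V\|)$. Then, with probability at least $1-2e^{-\tau}$,
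\[
 \Big\|\frac1n\sum_iZ_i-\E Z_1\Big\|\le\frac{4B\tau'}{3n}+\Big(\frac{2\|V\|\tau'}{n}\Big)^{1/2}.
\]
Take $Z_i=\min\{w(x_i)^l,n^{\delta_0/2}\}\,z_{x_i}\otimes z_{x_i}$. Since $\min\{w^l,n^{\delta_0/2}\}^2\le n^{\delta_0}w$, we may take $B=Cn^{\delta_0/2}\lambda^{-\alpha}$ and $V=Cn^{\delta_0}\lambda^{-\alpha}H$. With $\tau=\log^2n$, the deviation is at most $\eta/2$ for large $n$. By Assumption~\ref{asp:mom} and Markov's inequality, the truncation changes the mean by a negligible amount, and it affects the sample with negligible probability.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $0\le s\le1/2$ and $-1/2\le s'\le\max\{1/2,r-1/2\}$. Suppose that $(1+t)^{s+s'}h(t)$ extends continuously to $[0,\infty]$. Then, uniformly on $\cE$,
\[
 \big\|X^s\big(h(\hL/\lambda)-h(L/\lambda)\big)X^{s'}\big\|\to0 .
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1/2$. Put $\Lambda=\|X\|=O(1/\lambda)$. We first show that $\|Y^{-c}X^c-I\|\to0$ for every $c$ in the range allowed for $s'$. The case $c=0$ is trivial. For $0<c\le1/2$,
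\[
 Y^{-c}X^c-I=\frac{\sin\pi c}{\pi}\int_0^\infty t^{-c}(Y+t)^{-1}(X-Y)(X+t)^{-1}X^c\dd t .
\]
On $\cE$ we have
\[
 \|(Y+t)^{-1}X^{1/2}\|\le\sqrt2\,(1+t)^{-1/2},\qquad
 \|X^{1/2+c}(X+t)^{-1}\|\le\min\{(1+t)^{c-1/2},\Lambda^{1/2+c}/t\}.
\]
Splitting the integral at $t=\Lambda$ gives $\|Y^{-c}X^c-I\|\le C\eta\log(e\Lambda)$, which tends to $0$. For $-1/2\le c<0$, the operator $Y^{-c}X^c$ is the inverse of the adjoint of $Y^{-|c|}X^{|c|}$. For $1/2<c\le r-1/2$, write $c=kc_0$ with $k$ an integer and $c_0\le1/2$. Since $X^{-c_0}$ and $Y^{-c_0}$ are contractions,
\[
 \|Y^{-c}X^c-I\|\le\Lambda^c\,k\,\|Y^{-c_0}-X^{-c_0}\|\le C\Lambda^{r-1/2}\eta\log(e\Lambda),
\]
which tends to $0$ by \eqref{eq:eta}.

Now write $(1+t)^{s+s'}h(t)=F(1/(1+t))$ with $F\in C[0,1]$. Then
\[
 X^sh(\hL/\lambda)X^{s'}=(X^sY^{-s})\,F(Y^{-1})\,(Y^{-s'}X^{s'}),\qquad X^sh(L/\lambda)X^{s'}=F(X^{-1}).
\]
The two outer factors tend to $I$. Since $\|Y^{-1}-X^{-1}\|\le2\eta$, polynomial approximation gives $\|F(Y^{-1})-F(X^{-1})\|\to0$.
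\end{proof}

\begin{lemma}\label{lem:tail}
For $f\in\cF$, the integral $\int_{\{w>n^{\delta_0}\}}w(1+f^2)\dd\rT$ is negligible. For a stable sequence of filters, $\E\|\hf_{w,g_n}\|_\cH^2=O(\lambda^{-2})$ uniformly over $\cF$, and $\E[\|\hf_{w,g_n}\|_\cH^2\mathbf 1_{\cE^c}]$ is negligible. The same holds if $\hL$ is replaced by $L$ in \eqref{eq:rep}.
\end{lemma}

\begin{proof}
Consider the component of $f\in\cF$ on the eigenvalues in $(2^{-k-1}t_1,2^{-k}t_1]$. Its $L^2$ norm is $O(2^{-kr})$. Its $\cH$ norm, and hence its supremum norm, is $O(2^{k/2-kr})$. So its $L^q(\rT)$ norm is $O(2^{-k(r-1/2+1/q)})$. Summing over $k$ shows that $\cF$ is bounded in $L^q(\rT)$ for some $q>2$. H\"older's inequality and Assumption~\ref{asp:mom} now give the first claim.

They also show that $\Sigma=\frac1n\sum_iw(x_i)|y_i|$ has a uniformly bounded moment of some order greater than $2$. With either $\hL$ or $L$ in \eqref{eq:rep}, stability gives $\|\hf_{w,g_n}\|_\cH\le C\Sigma/\lambda$. The remaining claims follow from H\"older's inequality and Lemma~\ref{lem:conc}.
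\end{proof}

The last lemma shows that asymptotic commutation does not depend on the profile used to test it. For bounded $u$ it uses only the eigenvalue decay.

\begin{lemma}\label{lem:comm}
Let $u$ be $w$ or a bounded function, and let $h_0$ be $\phi$ or $t\mapsto t/(1+t)$. Suppose that $\|[M_u,h_0(L/\lambda_n)]\|_{\HS}^2=o(\lambda_n^{-1/\beta})$ for a sequence $\lambda_n\asymp n^{-1/(2r+1/\beta)}$. Then, for every profile $h$,
\[
 \|[M_u,h(L/\lambda)]\|_{\HS}^2=o(\lambda^{-1/\beta})\qquad\text{as }\lambda\to0 .
\]
\end{lemma}

\begin{proof}
We have $\|[M_u,h(L/\lambda)]\|_{\HS}^2\le4\sum_jh(t_j/\lambda)^2\int u^2e_j^2\dd\rT$. By Lemma~\ref{lem:sums}, it therefore suffices to treat a Lipschitz $h$ supported in some interval $[\delta,1/\delta]$.

For small $\lambda$, choose $n$ with $c\delta\lambda\le\lambda_n\le\delta\lambda$, where $c>0$ is a fixed constant. The function $t\mapsto h_0(t/\lambda_n)$ is nondecreasing, and its derivative on $(\delta\lambda,\lambda/\delta)$ is at least $c'/\lambda$. Consequently
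\[
 |h(t/\lambda)-h(t'/\lambda)|\le C\,|h_0(t/\lambda_n)-h_0(t'/\lambda_n)|\qquad\text{for all }t,t'\ge0,
\]
with $C$ independent of $\lambda$. Complete $(e_j)$ to an orthonormal basis of $L^2$ by vectors of $\ker L$, which have eigenvalue $0$. In this basis $[M_u,h(L/\lambda)]$ has entries $(h(t_k/\lambda)-h(t_j/\lambda))\int ue_je_k\dd\rT$, read as $0$ when both vectors lie in $\ker L$. Comparing entries gives
\[
 \|[M_u,h(L/\lambda)]\|_{\HS}\le C\,\|[M_u,h_0(L/\lambda_n)]\|_{\HS},
\]
which proves the claim.
\end{proof}

\end{document}
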